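# A Short Convergence Proof for Merit Function Descent in Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson proved that descent on a merit function, with exact line searches, solves a variational inequality defined by a continuously differentiable mapping and a finite convex function, under any one of three sets of monotonicity and convexity assumptions. We give a short, self-contained proof of the whole theorem. A quadratic shift, which changes neither the merit function nor the iterates, merges the three cases. One inequality between directional derivatives then gives both descent and uniqueness, and existence follows from the iteration. In the third case, which concerns strongly monotone or strongly convex data, we also relax the condition on the moduli and remove the additional assumption made for unbounded feasible sets.

**Key Words.** Mixed Variational Inequalities, Merit Functions, Descent Algorithms, Exact Line Search, Global Convergence

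**Mathematics Subject Classification 2020.** Primary: 49J40, 65K15; Secondary: 90C33

## 1 Introduction

Throughout, $X\subseteq\mathbb R^n$ is nonempty, closed and convex, $u:\mathbb R^n\to\mathbb R$ is convex (hence continuous), and $F:X\to\mathbb R^n$ is of class $C^1$. We seek $x^*\in X$ with

$$F(x^*)^T(x-x^*)+u(x)-u(x^*)\ge 0,\qquad \forall x\in X. \tag{1.1}$$

The set of solutions is denoted by $\Omega$. It is not assumed to be nonempty.

For $u\equiv0$, merit functions for (1.1) were constructed by Auchmuty [Auc89], and descent methods by Fukushima [Fuk92] and by Larsson and Patriksson [LaP94]. Patriksson [Pat97] extended both to nonsmooth $u$. His main result, [Pat97, Thm. 3.3], is global convergence under each of the three alternatives in Assumption 2.1 below. Its proof uses Fenchel's inequality, subdifferential calculus, Clarke's theorem on generalized gradients of max-functions, a case-by-case analysis of stationary points, an error bound, and Zangwill's convergence theorem. It also presupposes that a solution exists.

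Later descent methods for problems with a nonsmooth term include those of [KoP08, PPP08]; see [PMP16] for a survey. More recently, [Als26] treats (1.1) by a contraction argument, for a strongly monotone and Lipschitz continuous $F$ and a small proximal parameter. In [LTB26] a gap function serves as a Lyapunov function for a method of extragradient type. These two analyses concern iterations other than the one studied here.

This paper reproves Patriksson's theorem from elementary convexity and compactness. The outline, descent followed by a passage to the limit, is the classical one. The simplification has two sources. First, the three cases are instances of one hypothesis (Lemma 2.2), a reduction that we have not seen elsewhere. Second, that hypothesis gives a single inequality, (2.4), from which both uniqueness and descent follow in a few lines. No subgradient, conjugate function, existence theorem or differentiability property of the merit function is needed. The borrowed ideas are credited in Remarks 2.3 and 3.3.

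We recall the notions used. A mapping $T$ is monotone on $X$ with modulus $m_T$ if

$$[T(x)-T(y)]^T(x-y)\ge m_T\|x-y\|^2,\qquad x,y\in X.$$

A function $p$ is convex on $X$ with modulus $m_p$ if $p-\frac{m_p}{2}\|\cdot\|^2$ is convex there. Modulus zero means ordinary monotonicity or convexity, and a positive modulus means the strong property. A $C^1$ mapping with positive semidefinite Jacobian on $X$ is monotone, by integration along segments. A strongly convex function grows at least quadratically, since a convex function has an affine minorant.

If $p$ is convex on $X$ and $x,y\in X$, the quotient $[p(x+\ell(y-x))-p(x)]/\ell$ is nondecreasing in $\ell\in(0,1]$. Its limit as $\ell\downarrow0$ therefore satisfies

$$p'(x;y-x)\le p(y)-p(x), \tag{1.2}$$

with strict inequality if $p$ is strictly convex and $y\ne x$. In particular,

$$x\text{ minimizes }p\text{ over }X\iff p'(x;y-x)\ge0,\quad\forall y\in X. \tag{1.3}$$

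Section 2 merges the three cases and derives the properties of the merit function. Section 3 proves descent and convergence, and then weakens the third set of assumptions.

## 2 The merit function under a single hypothesis

Let $\varphi$ be convex and of class $C^2$ on $X$, and put

$$h=u+\varphi,\qquad G=F-\nabla\varphi,\qquad p_x(y)=h(y)+G(x)^Ty.$$

The merit function of [Pat97] is

$$\psi(x)=\sup_{y\in X}L(x,y),\qquad L(x,y)=p_x(x)-p_x(y)=h(x)-h(y)+G(x)^T(x-y). \tag{2.1}$$

The following hypotheses are those of [Pat97, Thm. 3.3]. They are in force up to and including Theorem 3.2.

**Assumption 2.1** (The three cases). *One of the following holds.*

1. *$X$ is bounded, $u$ is strictly convex on $X$, $\nabla F$ is positive semidefinite on $X$, and $\varphi$ is quadratic on $X$.*
2. *$X$ is bounded, at least one of $u$ and $\varphi$ is strictly convex on $X$, and $\nabla F-\nabla^2\varphi$ is positive semidefinite on $X$.*
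3. *On $X$, the data $F$, $u$, $\varphi$ have moduli $m_F\ge0$, $m_u\ge0$, $m_\varphi>0$, with $m_F+m_u>0$, and $\nabla\varphi$ has a Lipschitz constant $M$ such that*
$$M-m_\varphi<m_F+\tfrac12m_u. \tag{2.2}$$
*If $X$ is unbounded, then also $M<m_F$.*

The meaning of a zero modulus in case 3 is that of [Pat97, Rem. 2.16].

**Lemma 2.2** (Reduction to one case). *There is a symmetric positive semidefinite matrix $Q$ such that, on $X$,*

$$h(x)-\tfrac12x^TQx\ \text{ is strictly convex},\qquad G(x)+Qx\ \text{ is monotone}. \tag{2.3}$$

*If $X$ is unbounded, then $h$ is strongly convex and one may take $Q=0$.*

**Proof.** In case 1, let $Q$ be the Hessian of the convex quadratic $\varphi$. The contributions of $\varphi$ and $Q$ cancel, and (2.3) says that $u$ is strictly convex and $F$ is monotone.

In case 2, take $Q=0$.

In case 3, take $Q=cI$ with $c=\max\{M-m_F,0\}$. Since
$$[G(x)-G(y)]^T(x-y)\ge(m_F-M)\|x-y\|^2,$$
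the mapping $G(x)+cx$ is monotone. The function $h$ has the positive modulus $m_u+m_\varphi$, which exceeds $c$ by (2.2). If $X$ is unbounded, then $c=0$. ∎

From here on the three cases are not distinguished. Apply the strict form of (1.2) to $h(x)-\frac12x^TQx$, once from $x$ to $y$ and once from $y$ to $x$, and add. This gives the inequality on which the proof rests:

$$h'(x;d)+h'(y;-d)<-d^TQd,\qquad x,y\in X,\quad d=y-x\ne0. \tag{2.4}$$

**Remark 2.3** The function $L$ depends on $(u,F,\varphi)$ only through $(h,G)$, a grouping already present in the proof of [Pat97, Thm. 2.5]. The triple
$$\big(h-\tfrac12x^TQx,\ \ G+Qx,\ \ \tfrac12x^TQx\big)$$
has the same $h$ and $G$. Thus Lemma 2.2 says that in all three cases the algorithm is that of a monotone problem with a strictly convex term and a quadratic regularization, of the kind used in [Fuk92]. Trading convexity against monotonicity is a familiar idea; see, e.g., [BiP17]. In [Pat97, Ex. 2.13] a quadratic term is moved between $F$ and $u$ with $\varphi$ held fixed, which changes $\psi$. Here $\varphi$ compensates for the move.

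**Proposition 2.4** (Continuity and level sets). *For each $x\in X$, the function $p_x$ has a unique minimizer $y(x)$ over $X$. Both $y(\cdot)$ and $\psi$ are continuous on $X$, and the lower level sets of $\psi$ are compact.*

**Proof.** Fix $a\in X$. Any $y\in X$ with $p_x(y)\le p_x(a)$ satisfies
$$h(y)\le h(a)+\|G(x)\|\,\|y-a\|.$$
Since $X$ is bounded or $h$ grows at least quadratically, these points $y$ stay in a bounded set as $x$ ranges over a compact subset of $X$. Hence the continuous, strictly convex function $p_x$ has exactly one minimizer, and $\{y(x^k)\}$ is bounded whenever $x^k\to x$ in $X$.

Passing to the limit in $p_{x^k}(y(x^k))\le p_{x^k}(v)$, $v\in X$, shows that every accumulation point of $\{y(x^k)\}$ minimizes $p_x$. So $y(x^k)\to y(x)$, and $\psi(x)=L(x,y(x))$ is continuous too.

The level sets are therefore closed. If $X$ is unbounded, then $G$ is monotone, and
$$\psi(x)\ge L(x,a)\ge h(x)-h(a)+G(a)^T(x-a)\to+\infty\qquad\text{as }\|x\|\to\infty,$$
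so they are bounded in this case as well. ∎

**Proposition 2.5** (Characterization of $\Omega$). *On $X$ we have $\psi\ge0$ and*
$$\psi(x)=0\iff y(x)=x\iff x\in\Omega.$$
*Moreover, $\Omega$ has at most one element.*

**Proof.** By (2.1), $\psi(x)\ge0$, with equality exactly when $x$ minimizes $p_x$. By (1.1), $x\in\Omega$ exactly when $x$ minimizes $y\mapsto u(y)+F(x)^Ty$. These two convex functions differ by $\varphi(y)-\nabla\varphi(x)^Ty$, whose gradient vanishes at $y=x$. The equivalences now follow from (1.3).

If $x,y\in\Omega$ and $d=y-x\neq0$, then (1.3), (2.4) and (2.3) give, in turn,
$$0\le p_x'(x;d)+p_y'(y;-d)<-d^TQd-[G(y)-G(x)]^Td\le0,$$
which is impossible. ∎

## 3 Convergence of the descent algorithm

**Lemma 3.1** (Descent). *Let $x\in X\setminus\Omega$ and $d=y(x)-x$. Then $\psi(x+\ell d)<\psi(x)$ for all sufficiently small $\ell>0$.*

**Proof.** By Proposition 2.5, $d\ne0$. By (1.3), $p_x'(y(x);-d)\ge0$. Adding this quantity to $p_x'(x;d)$ cancels the linear part of $p_x$, so (2.4) gives

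$$p_x'(x;d)\le h'(x;d)+h'(y(x);-d)<-d^TQd. \tag{3.1}$$

For $0<\ell\le1$ put $z=x+\ell d\in X$. By (2.1),

$$\begin{aligned}\psi(z)-\psi(x)&\le L(z,y(z))-L(x,y(z))\\&=p_x(z)-p_x(x)+[G(z)-G(x)]^T(z-y(z)).\end{aligned} \tag{3.2}$$

Divide by $\ell$ and let $\ell\downarrow0$. Since $z-y(z)\to-d$ by Proposition 2.4, the right-hand side tends to

$$p_x'(x;d)-d^T\nabla G(x)d<-d^T[Q+\nabla G(x)]d\le0.$$

The first inequality is (3.1). The second is the monotonicity in (2.3), differentiated along the segment from $x$ to $y(x)$. ∎

**Theorem 3.2** (Global convergence; [Pat97, Thm. 3.3]). *Let $u$ be finite and convex on $\mathbb R^n$, let $F\in C^1$ on $X$, let $\varphi\in C^2$ be convex on $X$, and let Assumption 2.1 hold. Starting from any $x^0\in X$, set*

$$d^t=y(x^t)-x^t,\qquad \ell_t\in\operatorname*{arg\,min}_{0\le\ell\le1}\psi(x^t+\ell d^t),\qquad x^{t+1}=x^t+\ell_td^t.$$

*Then (1.1) has exactly one solution $x^*$, $x^t\to x^*$, and $\psi(x^t)\to0$. Moreover, $\psi(x^{t+1})<\psi(x^t)$ unless $x^t=x^*$, in which case the sequence remains at $x^*$.*

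**Proof.** By Proposition 2.4 the iteration is well defined. The values $\psi(x^t)$ do not increase, so the iterates lie in a compact level set. Let $\bar x$ be any accumulation point. Then $\psi(x^t)\downarrow\psi(\bar x)$, and therefore

$$\psi(\bar x)\le\psi(x^{t+1})\le\psi\big(x^t+\ell\,(y(x^t)-x^t)\big),\qquad 0\le\ell\le1.$$

Along a subsequence converging to $\bar x$, continuity yields
$$\psi(\bar x)\le\psi\big(\bar x+\ell\,(y(\bar x)-\bar x)\big),\qquad 0\le\ell\le1.$$
By Lemma 3.1, $\bar x\in\Omega$.

Proposition 2.5 now shows that $\Omega$ is a single point $x^*$. It is the only accumulation point of the bounded sequence $\{x^t\}$, so $x^t\to x^*$ and $\psi(x^t)\to\psi(x^*)=0$. If $x^t\ne x^*$, the decrease is strict by Lemma 3.1. If $x^t=x^*$, then $d^t=0$. ∎

**Remark 3.3** Several steps above are classical arguments, written out in the form needed. The continuity argument in Proposition 2.4 is that of Berge's maximum theorem [Ber63]. The first line of (3.2) is one half of Danskin's argument for max-functions [Dan66]. The use of the subproblem's optimality condition to cancel the quadratic term comes from [Fuk92]. The passage to the limit in Theorem 3.2 is the one behind Zangwill's theorem [Zan69]. The equivalences in Proposition 2.5 are those of [Pat97, Thm. 2.5 and Prop. 2.7].

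The proof of Patriksson's theorem is complete. One further estimate allows $m_u$ in place of $\frac12m_u$ in (2.2), and removes the condition $M<m_F$ for unbounded $X$. It uses a standard device from error bounds for gap functions, which is to test the supremum at an intermediate point.

**Corollary 3.4** (A weaker third case). *Theorem 3.2 remains true if Assumption 2.1 is replaced by the following. On $X$, which may be unbounded, $F$, $u$, $\varphi$ have moduli $m_F,m_u,m_\varphi\ge0$ with $m_u+m_\varphi>0$, and $\nabla\varphi$ has a Lipschitz constant $M$ such that*
$$M-m_\varphi<m_F+m_u.$$

**Proof.** Put $m=m_u+m_\varphi$ and $c=\max\{M-m_F,0\}$, so that $c<m$. As in Lemma 2.2, $h$ is strongly convex with modulus $m$, and (2.3) holds with $Q=cI$. The choice $Q=0$ for unbounded $X$ was used only to bound the level sets of $\psi$, so it suffices to bound them again.

Fix $a\in X$, let $s=(m-c)/m\in(0,1]$, and write $r=\|x-a\|$. The strong convexity of $h$ and the monotonicity of $G(x)+cx$ give

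$$\frac{\psi(x)}{s}\ge\frac{L(x,x+s(a-x))}{s}\ge h(x)-h(a)+G(a)^T(x-a)+\Big(\frac m2(1-s)-c\Big)r^2.$$

The function $h(x)-\frac m2r^2$ is convex on $X$, and so has an affine minorant. Hence, for a constant $C$ independent of $x$,

$$\frac{\psi(x)}{s}\ge\Big(m-c-\frac{sm}{2}\Big)r^2-C(1+r)=\frac{m-c}{2}\,r^2-C(1+r),$$

which tends to $+\infty$ with $r$. ∎

## References

[Als26] Alshahrani, M., A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems, arXiv:2606.22869, 2026.

[Auc89] Auchmuty, G., Variational principles for variational inequalities, *Numerical Functional Analysis and Optimization*, 10 (1989) 863–874.

[Ber63] Berge, C., *Topological Spaces*, Oliver & Boyd, Edinburgh, 1963.

[BiP17] Bigi, G., and Passacantando, M., Auxiliary problem principles for equilibria, *Optimization*, 66 (2017) 1955–1972.

[Dan66] Danskin, J. M., The theory of max-min, with applications, *SIAM Journal on Applied Mathematics*, 14 (1966) 641–664.

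[Fuk92] Fukushima, M., Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, 53 (1992) 99–110.

[KoP08] Konnov, I. V., and Pinyagina, O. V., A descent method with inexact linear search for nonsmooth equilibrium problems, *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, 48 (2008) 1812–1818.

[LaP94] Larsson, T., and Patriksson, M., A class of gap functions for variational inequalities, *Mathematical Programming*, 64 (1994) 53–79.

[LTB26] Latafat, P., Tatarenko, T., and Bemporad, A., Correcting best responses: Decision-dependent proximal point methods for monotone games, arXiv:2612.21003, 2026.

[PPP08] Panicucci, B., Pappalardo, M., and Passacantando, M., Solution methods for mixed variational inequalities, *International Journal of Pure and Applied Mathematics*, 45 (2008) 429–438.

[PMP16] Pappalardo, M., Mastroeni, G., and Passacantando, M., Merit functions: a bridge between optimization and equilibria, *Annals of Operations Research*, 240 (2016) 271–299.

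[Pat97] Patriksson, M., Merit functions and descent algorithms for a class of variational inequality problems, *Optimization*, 41 (1997) 37–55. Statement numbers refer to the manuscript of October 17, 1996.

[Zan69] Zangwill, W. I., *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, NJ, 1969.
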